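# Finite-Time P+d Teleoperators Under a Constant Delay: Position Swapping and Conditions for Sharp Algebraic Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast the homogeneous finite-time teleoperation controllers of Torres, Aldana, Nuño and Cruz-Zavala converge in free motion when the channel has a constant delay. For all gains and every positive delay, two robots released at rest close enough to each other exchange their positions exactly, any prescribed number of times, and neither finite-time nor exponential stability holds. For the unsaturated state-feedback controller with weights $r_2<r_1<2r_2$, we prove asymptotic stability under a delay-independent damping condition, provided that the inertia matrices are constant and diagonal or that $r_1<3r_2/2$. Stability is local for every delay, and global if the inertia matrices are constant or the delay is small. The worst-case position error then has exact order $t^{-r_2/(r_1-r_2)}$. For constant diagonal inertia and stronger damping, every non-equilibrium solution with piecewise monotone initial velocities approaches its limit at exactly this rate.

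## I. Introduction

In a bilateral teleoperator, each of two manipulators is driven by a position that the other one sent some time earlier. Linear proportional-plus-damping (P+d) controllers tolerate this delay when enough damping is injected [2]. Torres, Aldana, Nuño and Cruz-Zavala [1] replace the linear springs and dampers by fractional powers. Without delay, their closed loop has a homogeneous approximation of negative degree, from which they deduce finite-time (FT) convergence. They report that the controllers cope with delay in experiments, and leave the analysis open.

FT stability under delay has been claimed for similar schemes, see [3] and reference [25] of [1]; the proof of the latter is disputed in [1]. General obstacles to FT stability of delay systems are discussed in [4]. For homogeneous systems of nonzero degree, global asymptotic stability for one delay implies it for all delays [5]. A stable homogeneous system of negative degree still converges to a compact set when a delay is inserted [6], and the recent teleoperation design [7] likewise guarantees a residual set. To our knowledge, neither exact convergence nor a rate has been proved for the controllers of [1] under delay.

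We ask what becomes of their speed. One might expect FT convergence to degrade to exponential convergence, but it degrades further. Near rest, each robot reproduces the motion it receives almost perfectly, so a small error circulates through the channel with almost no loss. Our contributions, all for free motion and a constant delay, are the following.

1. For all four controllers of [1] and all gains, small errors are swapped exactly many times. The velocities admit no locally uniform bound $O(t^{-\alpha})$ with $\alpha>r_2/(r_1-r_2)$.
2. The unsaturated state-feedback controller is asymptotically stable under a delay-independent damping condition, if the inertia is constant and diagonal or if $r_1<3r_2/2$. The result is local for every delay, and global for constant inertia or small delay.
3. Under the same hypotheses, the worst-case position error has exact order $t^{-r_2/(r_1-r_2)}$.
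4. For constant diagonal inertia and stronger damping, this is the rate of each non-equilibrium solution with piecewise monotone initial velocities.

The proofs treat the loop as a relaxation approximation of a conservation law. We borrow the correction of an entropy by a relaxation term from [8], and the use of an interaction functional from [9], [10]. One storage function has the power-integrator form of [11], and our counting of sign changes is in the spirit of [12].

Section II fixes the notation and Section III describes the closed loop. Section IV contains the results and their proofs. Sections V and VI give remarks and conclusions.

## II. Preliminaries

We write $\lceil x\rfloor^\alpha:=|x|^\alpha\,{\rm sign}(x)$, element-wise for vectors, and $\|\cdot\|$ for the Euclidean norm. The index $i\in\{l,r\}$ denotes one robot, $j$ the other, and $k\in\{1,\dots,n\}$ a joint. The notation $f\lesssim g$ means $f\le Cg$, and $f\asymp g$ means $f\lesssim g\lesssim f$. Unless stated otherwise, the constants depend only on $n$, the exponents, the gains and the inertia bounds. For $p>1$, let

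$$B_p(x,z):=\int_z^x\big(\lceil s\rfloor^{p-1}-\lceil z\rfloor^{p-1}\big)ds\ \ge 0 .$$

This is the remainder of the first-order Taylor expansion of $|x|^p/p$ at $z$.

*Property (**P1**):* Let $\alpha>0$, $p>1$ and $h:=|x-z|>0$. With constants depending only on $\alpha$ or $p$,

$$\big|\lceil x\rfloor^\alpha-\lceil z\rfloor^\alpha\big|\asymp h(|z|+h)^{\alpha-1},\qquad B_p(x,z)\asymp h^2(|z|+h)^{p-2}. \tag{1}$$

Consequently, $|x|^p\lesssim |z|^p+B_p(x,z)$ and

$$\big|\lceil v\rfloor^{p-1}-\lceil z\rfloor^{p-1}\big|\,|w-v|\lesssim B_p(v,z)+B_p(w,z). \tag{2}$$

◁

To see (1), reduce by scaling to $z\in\{0,1\}$. The ratios are then continuous and positive, with finite positive limits as $x\to z$ and $x\to\pm\infty$. Inequality (2) follows from $|w-v|\le|w-z|+|v-z|$, because $h(|z|+h)^{p-2}$ increases with $h$.

Given weights $\mathbf r$, let $\Delta_\epsilon x:=(\epsilon^{\mathbf r_1}x_1,\epsilon^{\mathbf r_2}x_2,\dots)$. A function $\mathcal V$ is homogeneous of degree $d$ if $\mathcal V(\Delta_\epsilon x)=\epsilon^d\mathcal V(x)$ for all $\epsilon>0$. A vector field $f$ is homogeneous of degree $d$ if $f(\Delta_\epsilon x)=\epsilon^d\Delta_\epsilon f(x)$.

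*Lemma 1* [13]: Let $f$ be continuous and homogeneous, and let the origin of $\dot x=f(x)$ be asymptotically stable. For each $d$ larger than all the weights, there is a positive definite $\mathcal C^1$ function $\mathcal V$, homogeneous of degree $d$, with $\nabla\mathcal V^\top f<0$ away from the origin. ◁

## III. System Dynamics and Delayed Controllers

In free motion, the robots obey

$$\mathbf M_i(q_i)\ddot q_i+\mathbf C_i(q_i,\dot q_i)\dot q_i+\nabla\mathcal U_i(q_i)=\tau_i , \tag{3}$$

where $\mathbf C_i$ is built from the Christoffel symbols, so that $\dot{\mathbf M}_i=\mathbf C_i+\mathbf C_i^\top$.

*Assumption (**A1**):* $\mathbf M_i$ is $\mathcal C^1$, $0<\underline M_i\mathbf I\le\mathbf M_i(q)\le\overline M_i\mathbf I$, and $\|\mathbf C_i(q,v)\|\le L\|v\|$. For constant inertia matrices we take $L=0$. ◁

*Assumption (**A2**):* The delay in each direction is a constant $T>0$. ◁

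Unequal constant delays with sum $2T$ reduce to this case by shifting the clock of one robot. For weights $r_2<r_1<2r_2$, put

$$\gamma:=\frac{r_1}{r_2},\qquad \nu:=\gamma-1,\qquad b:=2-\gamma,\qquad a:=\frac b\gamma . \tag{4}$$

Then $a$ and $b$ are the exponents $p_{\mathcal U}$ and $p_{\mathcal F}$ of [1], and $1/\nu=r_2/(r_1-r_2)$. Define

$$e_i(t):=q_j(t-T)-q_i(t),\qquad v_i:=\dot q_i,\qquad w_i(t):=v_j(t-T).$$

All gains below are positive. The state-feedback *Controller (**C1**)* of [1] is

$$\tau_i=K_i\lceil e_i\rfloor^a-D_i\lceil v_i\rfloor^b+\nabla\mathcal U_i(q_i). \tag{5}$$

With $\tilde\theta_i:=\theta_i-q_i$, the output-feedback *Controller (**C2**)* is

$$\tau_i=K_i\lceil e_i\rfloor^a+K_{ci}\lceil\tilde\theta_i\rfloor^a+\nabla\mathcal U_i(q_i),\qquad \dot\theta_i=-K_{\theta i}\lceil\tilde\theta_i\rfloor^{1/\gamma}. \tag{6}$$

Controllers **C3** and **C4** saturate the signed powers in (5) and (6). They agree with **C1** and **C2** when $e_i$, $v_i$ and $\tilde\theta_i$ are small.

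Initial histories are $\mathcal C^1$ on $[-T,0]$. Solutions exist locally by Peano's theorem and the method of steps. We do not assume uniqueness: our statements hold for every maximal solution. The *consensus set* consists of the states in which both robots rest at a common position.

For **C1**, introduce

$$c_i:=\Big(\frac{D_i}{K_i}\Big)^{1/a},\qquad \lambda_i:=c_iD_i=\Big(\frac{D_i^2}{K_i^\gamma}\Big)^{1/b},\qquad z_i:=\Big\lceil \frac{e_i}{c_i}\Big\rfloor^{1/\gamma}. \tag{7}$$

Thus $z_i$ is the velocity at which the damper would balance the spring. The closed loop is

$$e_i=c_i\lceil z_i\rfloor^\gamma,\qquad \dot e_i=w_i-v_i,\qquad \mathbf M_i\dot v_i+\mathbf C_iv_i=D_i\big(\lceil z_i\rfloor^b-\lceil v_i\rfloor^b\big). \tag{8}$$

*Property (**P2**):* If $q_i(t)$ solves (8), then $T^{-\gamma/\nu}q_i(Tt)$ solves a system of the same form with delay $1$. The gains and inertia bounds are unchanged, and $L$ becomes $LT^{\gamma/\nu}$. ◁

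This follows by substitution, and is the scaling used in [5].

## IV. Convergence Rates Under Delay

We first treat arbitrary gains, then sufficiently damped loops, and finally individual solutions.

### A. Position Swapping

Fix $q^*\in\mathbb R^n$. A *release of size* $\epsilon>0$ is a constant history with $q_l=q^*$ and $\|q_r-q^*\|=\epsilon$. For **C2** and **C4** we also set $\tilde\theta_i(0)=0$.

**Proposition 1.** Consider (3) under **A1** and **A2**, with any of **C1**–**C4** and any gains.

- **A.** Let $N\in\mathbb N$. After any sufficiently small release, both robots are at rest on $[(m-\frac12)T,mT]$ for $m=1,\dots,N$. Each is at the initial position of the other for odd $m$, and at its own for even $m$.
- **B.** Let $\epsilon_0>0$. Let $\beta_m$ be the supremum of $\|v_i(t)\|$ over $i$, over $t\in[(m-1)T,mT]$, and over all solutions from releases of size at most $\epsilon_0$. Then
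$$\sum_{m\ge1}\min\{1,\beta_m\}^\nu=\infty .$$

In particular, the consensus set is neither exponentially stable nor FT stable with a locally bounded settling time. ◁

**Proof.** Here constants may also depend on $T$, $q^*$ and the robots. Let $x_i:=(e_i,v_i)$ for **C1** and $x_i:=(e_i,v_i,\tilde\theta_i)$ for **C2**. Give weight $1$ to $v_i$ and weight $\gamma$ to the other coordinates.

Set $w_i=0$, freeze the inertia at $q^*$, and drop $\mathbf C_i$. The resulting system for $x_i$ is homogeneous of degree $-\nu$. Its kinetic plus spring energy has derivative $-D_i\sum_k|v_{ik}|^{1+b}$ for **C1** and $-K_{ci}K_{\theta i}\sum_k|\tilde\theta_{ik}|^{a+1/\gamma}$ for **C2**. By the invariance principle it is asymptotically stable.

Lemma 1 gives a Lyapunov function $\rho_i^2$ of degree $2$. Along the true dynamics, for some $\delta>0$,

$$\tfrac{d}{dt}\rho_i^2\le-\delta\rho_i^{1+b}+C\Big(\rho_i^b\|w_i\|+\rho_i^{1+b}\|\mathbf M_i(q_i)^{-1}-\mathbf M_i(q^*)^{-1}\|+\rho_i^3\Big).$$

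Hence there are $\delta_0,C_0>0$ such that $\|v_i\|\le C_0\rho_i$ and

$$\tfrac{d}{dt}\rho_i^\nu\le-1/C_0\quad\text{if}\quad C_0\|w_i\|<\rho_i\le\delta_0,\quad\|q_i-q^*\|\le\delta_0 . \tag{9}$$

We take $\delta_0$ so small that the saturations of **C3** and **C4** are inactive when $\rho_i\le\delta_0$.

Let $I_m:=[(m-1)T,mT]$ and $u_m:=\max_i\max_{I_m}\|v_i\|$. On $I_1$ we have $w_i=0$, and $\rho_i(0)\lesssim\epsilon^{1/\gamma}$. For small $\epsilon$, (9) gives $u_1\lesssim\epsilon^{1/\gamma}$ and $x_l=x_r=0$ on $[s_1,T]$, with $s_1\lesssim\epsilon^{\nu/\gamma}$. Since $e_i=0$ there, the robots have swapped positions.

Suppose that $x_l=x_r=0$ on $[(m-1)T+s_m,mT]$, with positions as in Conclusion A. On $I_{m+1}$, $\rho_i$ starts at zero, $\|w_i\|\le u_m$, and $w_i=0$ after time $mT+s_m$. If $\epsilon$ and $u_m$ are below a threshold $\delta_1$ independent of $m$, then (9) and continuity give

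$$\rho_i\le C_0u_m<\delta_0,\qquad \|q_i-q^*\|\le\epsilon+TC_0^2u_m<\delta_0$$

on $I_{m+1}$. By (9) again, the next swap is complete at time $mT+s_{m+1}$, where

$$s_{m+1}:=s_m+C_0^{1+\nu}u_m^\nu,\qquad u_{m+1}\le C_0^2u_m , \tag{10}$$

provided that $s_{m+1}\le T/2$. While this induction runs, $u_m\le C^m\epsilon^{1/\gamma}$. It therefore runs for $N$ steps when $\epsilon$ is small, which proves Conclusion A.

Suppose that the series in Conclusion B converges. By dominated convergence,

$$\sum_m\min\{\beta_m,C^m\epsilon^{1/\gamma}\}^\nu\to0\quad\text{as }\epsilon\to0 .$$

For small $\epsilon$, (10) then keeps $u_m\le\delta_1$ and $s_m\le T/2$ forever. Each robot travels at least the distance $\epsilon$ in every $I_m$. Thus $\beta_m\ge\epsilon/T$ for all $m$, a contradiction. □

### B. Stability and the Worst-Case Rate

From now on we consider **C1**.

*Assumption (**A3**):* One of the following holds for both robots.

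- (a) $\mathbf M_i$ is constant and diagonal, and $\gamma b\lambda_i>2\overline M_i$. In this case we set $p:=2$.
- (b) $\gamma<3/2$ and $\lambda_i\ge\Lambda_i\overline M_i$. In this case we set $p:=2b\in(1,2)$.

The constant $\Lambda_i$ depends only on $\gamma$ and $\overline M_i/\underline M_i$, and is defined in the proof of Lemma 2. ◁

Neither condition involves $T$. We measure the distance from the consensus set by

$$\mathcal N(t):=\Big[\sum_i\Big(\|z_i\|^{p+\nu}+\|v_i\|^{p+\nu}+\int_{t-T}^t\|v_i\|^p\Big)\Big]^{1/p}. \tag{11}$$

**Proposition 2.** Consider (3) and (5) under **A1**–**A3**. There are $V_0,C>0$, which may depend on $T$ and $L$, such that Conclusions A and B hold for all $V\in(0,V_0]$.

- **A.** Every solution with $\mathcal N(0)\le V$ exists for all $t\ge0$ and, for some $q_c\in\mathbb R^n$, satisfies
$$\|q_i(t)-q_c\|+\mathcal N(t)\le C\,(V^{-\nu}+t)^{-1/\nu}. \tag{12}$$
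In particular, the consensus set is locally asymptotically stable.
- **B.** For each $t\ge0$ there is a history with $\mathcal N(0)\le V$ whose solutions satisfy
$$\sup_{s\ge t}\|q_l(s)-q_r(s)\|\ge C^{-1}(V^{-\nu}+t)^{-1/\nu}.$$
- **C.** There is $\ell_0>0$, independent of $T$ and $L$, such that if $LT^{\gamma/\nu}\le\ell_0$, then every solution reaches the set $\mathcal N\le V_0$. Stability is then global. For constant inertia this holds for every delay. ◁

By **P2** we may take $T=1$. The proof uses two lemmas. Put $\Phi(x):=|x|^p/p$, $B:=B_p$, and

$$P_i(e_{ik}):=\frac{c_i\gamma}{p+\nu}|z_{ik}|^{p+\nu},\qquad \mathcal D_i:=\sum_k\big[B(v_{ik},z_{ik})+B(w_{ik},z_{ik})\big].$$

Let $\mathcal D:=\mathcal D_l+\mathcal D_r$ and $\mathcal G:=L^2\sum_i\|v_i\|^4$. The constants in both lemmas are independent of $L$.

*Lemma 2:* Under **A1**–**A3** there are $\delta>0$ and $\mathcal C^1$ functions $W_i(e_i,v_i)$ with

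$$W_i\asymp\sum_kB_{p+\nu}(v_{ik},z_{ik}),\qquad|\dot W_i|\lesssim\mathcal D+\mathcal G, \tag{13}$$

such that $\mathcal E:=\sum_iW_i+\sum_{i,k}\big[P_i(e_{ik})+\int_{t-1}^t\Phi(v_{ik})\big]$ satisfies

$$\mathcal E\asymp\mathcal N^p,\qquad\dot{\mathcal E}\le-\delta\mathcal D+C\mathcal G . \tag{14}$$

◁

**Proof.** The equivalence in (14) follows from (13) and **P1**. The integrals in $\mathcal E$ have total derivative $\sum_{i,k}[\Phi(v_{ik})-\Phi(w_{ik})]$. It therefore suffices to prove (13) and

$$\dot W_i+\sum_k\dot P_i\le\sum_k\big[\Phi(w_{ik})-\Phi(v_{ik})\big]-\delta\mathcal D_i+C\mathcal G . \tag{15}$$

We drop $i$, and also $k$ in scalar formulas. Since $P'(e)=\lceil z\rfloor^{p-1}$,

$$\dot P=\lceil z\rfloor^{p-1}(w-v)=\Phi(w)-\Phi(v)-B(w,z)+B(v,z). \tag{16}$$

The role of $W$ is to compensate the last term.

*Case (a).* Let $W:=\sum_k\omega(e_k,v_k)$, where

$$\omega:=cB_{\gamma+1}(v,z)=\frac{c|v|^{\gamma+1}}{\gamma+1}-ve+P(e).$$

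If $M$ is the inertia of the joint, then

$$\dot\omega=(z-v)(w-v)-\frac\lambda M\big(\lceil v\rfloor^\gamma-\lceil z\rfloor^\gamma\big)\big(\lceil v\rfloor^b-\lceil z\rfloor^b\big).$$

Since $\gamma+b=2$, **P1** gives (13). For the same reason, the Cauchy–Schwarz inequality gives the pointwise Stroock–Varopoulos bound

$$\big(\lceil v\rfloor^\gamma-\lceil z\rfloor^\gamma\big)\big(\lceil v\rfloor^b-\lceil z\rfloor^b\big)=\gamma b\int_z^v|s|^\nu ds\int_z^v|s|^{-\nu}ds\ge\gamma b(v-z)^2 .$$

Completing the square,

$$\dot P+\dot\omega\le\frac{w^2-v^2}2-\frac{(w+v-2z)^2}2-\Big(\frac{\gamma b\lambda}M-2\Big)(v-z)^2 .$$

The last two terms are negative definite in $(w-z,v-z)$, which proves (15).

*Case (b).* The natural choice $B_{1+b}(v,z)$ is not differentiable in $e$ at $e=0$, so we modify it where $|v|$ is much larger than $|z|$. Define $y_0>1$ by $y_0^b=1+2\overline M/\underline M$. Fix a $\mathcal C^1$ function $\chi$ with $0\le\chi'\le1$, $\chi(y)=y$ for $|y|\le y_0$, and $\chi'(y)=0$ for $|y|\ge2y_0$. With $y:=v/z$, let

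$$\omega(e,v):=\frac{|v|^{1+b}}{1+b}+|z|^{1+b}\Big[\frac b{1+b}-\chi(y)\Big],$$

where the second term is zero if $z=0$. For $z\ne0$,

$$\partial_v\omega=\lceil v\rfloor^b-\lceil z\rfloor^b\chi'(y),\qquad c\gamma\,\partial_e\omega=\lceil z\rfloor^{2b-1}\big[b-(1+b)\chi(y)+y\chi'(y)\big].$$

The last bracket is bounded and equals $b(1-y)$ for $|y|\le y_0$. Since $2b-1=p-1>0$, the function $\omega$ is $\mathcal C^1$ in $(e,v)$, and

$$c|\partial_e\omega|\lesssim\big|\lceil v\rfloor^{p-1}-\lceil z\rfloor^{p-1}\big| .$$

By (2), $c\sum_k|\partial_e\omega|\,|w_k-v_k|\le C_1\mathcal D_i$, where $C_1$ depends only on $\gamma$ and $\overline M/\underline M$.

Let $\sigma:=\lceil v\rfloor^b-\lceil z\rfloor^b$, and let $g$ be the vector with entries $\partial_v\omega(e_k,v_k)$. We have $g_k\neq\sigma_k$ only if $|v_k|>y_0|z_k|$, and then $|\sigma_k|\ge(y_0^b-1)|z_k|^b$. Hence

$$|g_k-\sigma_k|\le\frac{\underline M}{2\overline M}|\sigma_k|,\qquad g^\top\mathbf M^{-1}\sigma\ge\frac{\|\sigma\|^2}{2\overline M}.$$

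As $\omega=0$ at $v=z$, the first inequality also gives $\omega\asymp B_{1+b}=B_{p+\nu}$. Because $p=2b$, **P1** gives $\sigma_k^2\asymp B(v_k,z_k)$. In particular, $B(v_k,z_k)\le C_2\sigma_k^2$, with $C_2$ depending only on $\gamma$.

Set $W:=\frac c{2C_1}\sum_k\omega(e_k,v_k)$. By (8),

$$2C_1\dot W=c\sum_k\partial_e\omega\,(w_k-v_k)-\lambda g^\top\mathbf M^{-1}\sigma-c\,g^\top\mathbf M^{-1}\mathbf Cv .$$

By Young's inequality, the last term has modulus at most $\lambda\|\sigma\|^2/(4\overline M)+C\mathcal G$. This proves (13), and

$$\dot W\le\frac{\mathcal D_i}2-\frac{\lambda}{8C_1C_2\overline M}\sum_kB(v_k,z_k)+C\mathcal G .$$

Take $\Lambda:=16C_1C_2$ and add (16). This gives (15) with $\delta=1/2$. □

The dissipation $\mathcal D$ vanishes on motion at constant velocity, so (14) does not directly give a rate. The next lemma supplies it. Let $\vartheta:=\gamma/(p+\nu)\in(0,1)$.

*Lemma 3:* Assume **A1**–**A3**, fix $\bar V\ge1$, and let the constants depend on $\bar V$. There is $\ell>0$ with the following property. Let $0<V\le\bar V$, $N\in\mathbb N$ and $R:=NV^\nu$. If $\mathcal E(0)\le V^p$ and $L^2VR\le\ell$, then the solution exists on $[0,N]$, and

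$$\max_{[0,N]}\mathcal E+\int_0^N(\mathcal D+\mathcal G)\lesssim V^p, \tag{17}$$

$$Y:=\max_{i,k}\max_{t\in[-1,N]}|q_{ik}(t)-q_{lk}(0)|\lesssim V(1+R^{1-\vartheta}), \tag{18}$$

$$\int_0^N\sum_{i,k}|z_{ik}|^{p+\gamma}\lesssim YV^p . \tag{19}$$

If in addition $R\ge1$, then

$$\mathcal E(N)\lesssim V^p\big(R^{-\vartheta p/(p+\gamma)}+L^2VR\big). \tag{20}$$

◁

**Proof.** *Step 1: the Coriolis terms.* As long as $\mathcal E\le2V^p$ and $t\le N$, we have $\|v_i\|,\|z_i\|\lesssim V^{p/(p+\nu)}\lesssim1$ and $\int_0^t\|v_i\|^p\lesssim NV^p$. In case (a), $\mathcal G=0$. In case (b), $\|v_i\|^{4-p}\lesssim V^\gamma$, because $p(4-p)/(p+\nu)=4b\gamma/(1+b)\ge\gamma$. Hence

$$\int_0^t\mathcal G\lesssim L^2VR\,V^p . \tag{21}$$

For small $\ell$, (14) gives $\mathcal E\le\frac32V^p$. The solution therefore continues to time $N$, and (17) holds.

*Step 2: an approximate maximum principle.* Let $G_m:=\int_{m-1}^m(\mathcal D+\mathcal G)$. Since $v_i$ and $z_i$ are bounded, (1) and (13) give $W_i\lesssim\mathcal D$. Thus

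$$\max_{[m-1,m]}W_i\le\int_{m-1}^m\big(W_i+|\dot W_i|\big)\lesssim G_m .$$

If $v_{ik}z_{ik}\le0$ at some time in $[m-1,m]$, then $|z_{ik}|^{p+\nu}\lesssim W_i$, and so $|e_{ik}|\lesssim G_m^\vartheta$ at that time.

Fix $k$. Let $\mu_m$ be the maximum of $q_{lk}$ and $q_{rk}$ over $[m-1,m]$, attained by robot $i$ at time $s$. If $\mu_m>\mu_{m-1}$, then $s>m-1$, and therefore $v_{ik}(s)\ge0$. Also $-e_{ik}(s)\ge\mu_m-\mu_{m-1}>0$. It follows that $\mu_m-\mu_{m-1}\lesssim G_m^\vartheta$. The same argument applies to minima. By Hölder's inequality and (17),

$$\sum_{m=1}^NG_m^\vartheta\lesssim N^{1-\vartheta}V^{p\vartheta}=VR^{1-\vartheta}.$$

On $[-1,0]$, the displacement in (18) is at most $\|e_l(0)\|+\sum_i\int_{-1}^0\|v_i\|\lesssim V^{p\vartheta}+V$. Since $p\vartheta\ge1$, (18) follows.

*Step 3: an interaction functional.* Let $\eta(x):=\lceil x\rfloor^p/p$ and $Q_i(e):={\rm sign}(e)P_i(e)$. Then $Q_i'(e_{ik})=\eta'(z_{ik})$. Since $|\eta''|=\Phi''$ almost everywhere, the Taylor remainders of $\eta$ are bounded in modulus by $B$. As in (16),

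$$\tfrac d{dt}Q_i(e_{ik})=\eta(w_{ik})-\eta(v_{ik})+\varepsilon_{ik},\qquad\sum_{i,k}|\varepsilon_{ik}|\le\mathcal D .$$

With $y_i:=q_i-q_l(0)$, define

$$\mathcal I:=\sum_{i,k}\Big[y_{ik}Q_i(e_{ik})+\int_{t-1}^ty_{ik}\,\eta(v_{ik})\Big].$$

Then $|\mathcal I|\le Y\mathcal E$. Using $y_j(t-1)=y_i+e_i$, we obtain

$$\dot{\mathcal I}=\sum_{i,k}\big[v_{ik}Q_i(e_{ik})-e_{ik}\eta(w_{ik})+y_{ik}\varepsilon_{ik}\big].$$

Put $\kappa:=\vartheta-\frac1p=\frac{(p-1)\nu}{p(p+\nu)}>0$. For all real $v$ and $w$,

$$\vartheta v-\eta(w)\ge\frac\kappa2-C\big[B(v,1)+B(w,1)\big].$$

Indeed, this holds near $(1,1)$ by continuity, and elsewhere the bracket is $\gtrsim1+|v|^p+|w|^p$. Apply it to $(v/z,w/z)$ and multiply by $c_i|z|^{p+\gamma}$ to get

$$vQ_i(e)-e\,\eta(w)\ge\frac{c_i\kappa}2|z|^{p+\gamma}-C|e|\big[B(v,z)+B(w,z)\big].$$

This also holds for $z=0$. As $|e_{ik}|\le2Y$,

$$\dot{\mathcal I}\ge\sum_{i,k}\frac{c_i\kappa}2|z_{ik}|^{p+\gamma}-CY\mathcal D .$$

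Integrating and using (17) proves (19).

*Step 4: decay.* We use the boundedness of $v_i$ and $z_i$, the inequality $|v|^p\lesssim|z|^p+B(v,z)$, and then Hölder's inequality with (19):

$$\frac1N\int_0^N\mathcal E\lesssim\frac{V^p}N+\frac1N\int_0^N\sum_{i,k}|z_{ik}|^p\lesssim\frac{V^p}N+\Big(\frac{YV^p}N\Big)^{p/(p+\gamma)} .$$

For $R\ge1$, we have $1/N\lesssim1/R$, and (18) gives $YV^p/N\lesssim V^{p+\gamma}R^{-\vartheta}$. By (14), $\mathcal E(N)\le\frac1N\int_0^N\mathcal E+C\int_0^N\mathcal G$. Together with (21), this proves (20). □

**Proof of Proposition 2.** *Conclusion A.* Since $\mathcal E\asymp\mathcal N^p$, we may assume $\mathcal E(0)\le V^p$ with $V\le\bar V$. Take $R_0\ge\bar V^\nu$, and let $N$ be the least integer not below $R_0V^{-\nu}$. Then $R\in[R_0,2R_0]$. Choose first $R_0$ large and then $\ell_1=\ell_1(\bar V)$ small. By (20),

$$L^2V\le\ell_1\quad\Longrightarrow\quad\mathcal E(N)\le(V/2)^p .$$

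Repeat this with $V_m:=2^{-m}V$. We obtain times $0=t_0<t_1<\dots$ tending to infinity, with $t_{m+1}\lesssim V_m^{-\nu}$. By (17) and (18),

$$\mathcal N(t)+\|q_i(t)-q_l(t_m)\|\lesssim V_m\quad\text{on }[t_m,t_{m+1}].$$

Summing a geometric series shows that both positions converge to one point $q_c$, with $\|q_i(t)-q_c\|\lesssim V_m$ on this interval. There we also have $V^{-\nu}+t\lesssim V_m^{-\nu}$. Thus (12) holds whenever $V\le\bar V$ and $L^2V\le\ell_1(\bar V)$. Taking $\bar V=1$ and $V_0\le1$ small proves Conclusion A.

*Conclusion B.* For a unit vector $u$, take the history $q_l(s)=-q_r(s)=\epsilon\cos(\pi s)u$. Then $e_i(0)=v_i(0)=0$, so $\mathcal N(0)\asymp\epsilon$. The error $d:=q_l-q_r$ satisfies $d(s)+d(s-1)=e_r(s)-e_l(s)$. Therefore

$$\int_{N-1}^N\|d\|\ge\frac{4\epsilon}\pi-\int_0^N\big(\|e_l\|+\|e_r\|\big).$$

When $N\epsilon^\nu$ is small, (18), (19) and Hölder's inequality bound the last integral by

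$$CN^{p/(p+\gamma)}\epsilon^{(p+1)\gamma/(p+\gamma)}=C\epsilon\,(N\epsilon^\nu)^{p/(p+\gamma)} .$$

Choose an integer $N\in[t+1,t+2]$ and $\epsilon:=\epsilon_1(V^{-\nu}+t)^{-1/\nu}$. Then $N\epsilon^\nu\le2\epsilon_1^\nu$. For a small fixed $\epsilon_1$, we get $\mathcal N(0)\le V$ and $\max_{[N-1,N]}\|d\|\ge\epsilon$.

*Conclusion C.* If $L=0$, the proof of Conclusion A applies with any $\bar V$, and we are done. Otherwise **A3**(b) holds, so $b>\nu$. It suffices to show that, for $L\le1$, every solution reaches a set $\mathcal E\le\bar V^p$ with $\bar V$ independent of $L$ and of the solution. We can then take $\ell_0:=\min\{1,(\ell_1(\bar V)/\bar V)^{1/2}\}$.

Let $\mu:=\frac12\min_iD_i/K_i$, $\Gamma:=\sum_{i,k}\big(|v_{ik}|^{1+b}+\int_{t-1}^t|v_{ik}|^{1+b}\big)$, and

$$\mathcal H:=\sum_i\frac{v_i^\top\mathbf M_iv_i}{2K_i}+\sum_k\frac{|d_k|^{1+a}}{1+a}+\mu\sum_{i,k}\int_{t-1}^t(s-t+1)|v_{ik}(s)|^{1+b}ds .$$

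Since $|\lceil e_{ik}\rfloor^a-\lceil q_{jk}-q_{ik}\rfloor^a|\le2\big(\int_{t-1}^t|v_{jk}|\big)^a$ and $a<b$,

$$\dot{\mathcal H}\le-\mu\Gamma+C\Gamma^{(1+a)/(1+b)}\le C_3-\mu\Gamma/2 .$$

So solutions exist for all time. As $\mathcal H\ge0$, some unit interval has $\int\Gamma\le4C_3/\mu$. Choose $s_1$ in its first third and $s_2$ in its last third with $\Gamma(s_1),\Gamma(s_2)\lesssim1$. Put $X:=\|e_l(s_1)\|$.

We have $\int_{s_1-1}^{s_2}\|v_i\|^{1+b}\lesssim1$. Hence $e_l$, $-e_r$ and $-d$ stay within a constant of $e_l(s_1)$ on $[s_1,s_2]$. On this interval $\mathcal H\lesssim(1+X)^{1+a}=(1+X)^{2/\gamma}$, so

$$\int_{s_1}^{s_2}\|v_l\|^2\lesssim\max_{[s_1,s_2]}\|v_l\|^\nu\lesssim(1+X)^{\nu/\gamma}.$$

Integrate $\frac d{dt}(\mathbf M_lv_l)=K_l\lceil e_l\rfloor^a-D_l\lceil v_l\rfloor^b+\mathbf C_l^\top v_l$ over $[s_1,s_2]$. This yields $X^{b/\gamma}\lesssim(1+X)^{\nu/\gamma}$. Since $b>\nu$, we get $X\lesssim1$, and thus $\mathcal E(s_1)\lesssim1$. □

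### C. The Rate of Individual Solutions

The slow history in Proposition 2.B depends on $t$. For decoupled, well-damped joints, each solution in a large class is slow. This class includes all releases from rest.

**Proposition 3.** Consider (3) and (5) under **A1** and **A2**, with constant diagonal inertia matrices and

$$a\lambda_i>4^{1+2\nu}\,\overline M_i . \tag{22}$$

Suppose that $\mathcal N(0)>0$ and that each $v_{ik}$ has finitely many monotone pieces on $[-T,0]$. Then both positions converge to some $q_c$ and, for large $t$,

$$\sup_{s\ge t}\max_i\|q_i(s)-q_c\|\asymp t^{-1/\nu},$$

with constants that may depend on $T$ and on the solution. ◁

**Proof.** Condition (22) implies **A3**(a), so Proposition 2 gives the upper bound. For the lower bound, take $T=1$ and consider a joint that is not initially at rest in consensus. We drop its index, and write $M$ for its inertia in robot $i$.

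*Step 1: counting crossings.* Let $\zeta$ be a regular value of $v_l$ and $v_r$ on $[0,\infty)$. By Sard's theorem, almost every $\zeta$ is regular. Let $0\le t_1<t_2$ be consecutive zeros of $v_i-\zeta$, with $v_i>\zeta$ between them. We claim that $w_i<\zeta$ somewhere in $(t_1,t_2)$.

Suppose not. For $h:=v-\zeta\ge0$ and $\kappa_0:=4^{-\nu}/2$, we have

$$\lceil v\rfloor^\gamma-\lceil\zeta\rfloor^\gamma\ge2\kappa_0h(|\zeta|+h)^\nu .$$

Indeed, the left side is at least $h\max\{|v|,|\zeta|\}^\nu$ if $v\zeta\ge0$, and at least $2^{-\nu}h^\gamma$ otherwise. Define

$$\Psi(v):=\lceil\zeta\rfloor^\gamma+\kappa_0h(|\zeta|+h)^\nu .$$

Both $\Psi(v)$ and $\lceil v\rfloor^\gamma$ have modulus at most $(|\zeta|+h)^\gamma$. Between them, the slope of $\lceil\cdot\rfloor^a$ is therefore at least $a(|\zeta|+h)^{-2\nu}$. For $h>0$ it follows that

$$\lceil v\rfloor^b-\lceil\Psi(v)\rfloor^a\ge a\kappa_0h(|\zeta|+h)^{-\nu},\qquad\Psi'(v)\ge\kappa_0(|\zeta|+h)^\nu .$$

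Let $\varphi:=e_i-c_i\Psi(v_i)$. Since $\dot v_i(t_1)>0>\dot v_i(t_2)$, (8) gives $\varphi(t_1)>0>\varphi(t_2)$. At any zero of $\varphi$ in $(t_1,t_2)$, however, (22) gives

$$\dot\varphi=w_i-v_i+\frac{\lambda_i}M\Psi'(v_i)\big(\lceil v_i\rfloor^b-\lceil\Psi(v_i)\rfloor^a\big)\ge\Big(\frac{a\kappa_0^2\lambda_i}M-1\Big)h>0 .$$

This contradiction proves the claim. The symmetric claim holds for excursions below $\zeta$.

Consecutive excursions alternate in sign. So on $[0,N]$ the number of zeros of $v_i-\zeta$ exceeds the number of sign changes of $w_i-\zeta$ by at most two. The latter is the number of sign changes of $v_j-\zeta$ on $[-1,N-1]$, and the initial history contributes a bounded number of these. By induction on $N$, both counts are at most $CN$, uniformly in $\zeta$.

Sign changes persist under small changes of $\zeta$, so their number is at most $CN$ at every level. The change-of-variables formula also gives, for each $\xi>0$,

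$$\int_0^N|\dot v_i|\,\mathbf 1_{\{|v_i|\le\xi\}}\,dt=\int_{-\xi}^\xi\#\{t\in[0,N]:v_i(t)=\zeta\}\,d\zeta\lesssim N\xi . \tag{23}$$

*Step 2: truncated speed is lost slowly.* Let $\psi(x):=\min\{|x|,\xi\}$ and $F(t):=\sum_i\int_{t-1}^t\psi(v_i)$. Then $\dot F=\sum_i[\psi(v_i)-\psi(w_i)]$.

Let $0\le t_0\le t\le N$. By Step 1, $[t_0,t]$ splits into at most $CN$ intervals on which none of $v_i-\xi$, $v_i+\xi$ and $w_i$ changes sign. On an interval where $|v_i|\ge\xi$, we have $\psi(v_i)-\psi(w_i)\ge0$. On any other interval, $|v_i|\le\xi$ and $\varsigma w_i\ge0$ for a fixed $\varsigma\in\{\pm1\}$. There $\psi(v_i)-\psi(w_i)$ is at least $-\xi$, and also at least $|v_i|-|w_i|\ge-\varsigma\dot e_i$. Hence

$$\psi(v_i)-\psi(w_i)\ge-\varsigma\dot e_i\mathbf 1_{\{|z_i|<2\xi\}}-\xi\,\mathbf 1_{\{|z_i|\ge2\xi\}} .$$

The first term is the derivative of a truncation of $-\varsigma e_i$, so its integral over the interval is at least $-2c_i(2\xi)^\gamma$. Where the second term is nonzero, (8) gives $|\dot v_i|\gtrsim\xi^b$, and so $\xi\lesssim\xi^\nu|\dot v_i|$. Summing over the intervals and using (23),

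$$F(t)\ge F(t_0)-C_4N\xi^\gamma . \tag{24}$$

*Step 3: the lower bound.* The joint is not in equilibrium, so some robot moves during $[t_0-1,t_0]$ for $t_0=0$ or $t_0=1$. Thus $F(t_0)\ge\mu_0\xi$ for some $\mu_0>0$ and all small $\xi$. For large even $N$, choose $\xi^\nu=\mu_0/(2C_4N)$. By (24), $F\ge\mu_0\xi/2$ on $[t_0,N]$, and therefore

$$\sum_i\int_{N/2}^N|v_i|\ge N\mu_0\xi/4 .$$

By Step 1, each $q_i$ has at most $CN$ monotone pieces in $[N/2,N]$. Each piece contributes at most $2\sup_{s\ge N/2}\max_i|q_i(s)-q_c|$ to the left side. This supremum is therefore $\gtrsim\xi\asymp N^{-1/\nu}$. □

## V. Additional Remarks

*Remark 1.* For $r_1=r_2$, **A3**(a) becomes $D_i^2>2K_i\overline M_i$. Each transfer function $K_i/(Ms^2+D_is+K_i)$ then has modulus below one in the closed right half-plane, except at $s=0$. The linear delayed loop therefore converges exponentially for every delay. In the setting of Proposition 3, such a linear P+d controller is eventually faster than the FT controller, however small the delay. ◁

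*Remark 2.* The exponent $r_2/(r_1-r_2)$ decreases as the controller moves away from the linear one. For the weights $r_1=1.5$ and $r_2=1.1$ used in the experiments of [1], it is $2.75$. These weights satisfy $\gamma<3/2$, although we do not claim that the experimental gains satisfy **A3**. Our results do not conflict with the delay-free statements of [1]. ◁

*Remark 3.* The exponent has a heuristic explanation, which the proofs do not use. Let $v^m(s)$ be the velocity signal after $m$ crossings of the channel. For equal gains, (8) reads $v^m-v^{m-1}+\partial_s(c\lceil z^m\rfloor^\gamma)=0$, and $v^m$ relaxes quickly to $z^m$ near rest. This resembles the conservation law $\partial_mv+\partial_s(c\lceil v\rfloor^\gamma)=0$ on a circle. A wave of height $V$ needs about $V^{-\nu}$ crossings to form shocks and be absorbed by them. ◁

*Remark 4.* Replacing $(K_i,D_i)$ by $(\alpha^2K_i,\alpha^\gamma D_i)$ leaves $\lambda_i$ unchanged. Up to a change of time scale, it is equivalent to replacing $T$ by $\alpha T$. Hence, if $\gamma<3/2$, every pair of robots satisfying **A1** and every delay admit gains for which stability is global. ◁

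*Remark 5.* Global convergence does require a damping condition. Take two unit masses with $K_i=1$, a small $D_i=D$, and $T=\sqrt D$. Consider a solution with $q_r=-q_l$ released from rest. Write $e=e_l$, $v=v_l$ and $H:=v^2+|e|^{1+a}/(1+a)$, and let $H(0)=3$. Then

$$\dot e=-v(t)-v(t-T),\qquad\dot H=\lceil e\rfloor^a\big(v(t)-v(t-T)\big)-2D|v|^{1+b}.$$

The constants below are independent of $D$. While $v(t-T)^2\le2(1+H(t))$, we have $|\dot H|\le C(1+H)$. For small $T$ the second inequality keeps the first one strict, so both hold for all $t$, and $H(T)>2$. When $t\ge T$ and $H(t)\le3$, the equation for $\dot v$ gives

$$\dot e=-2v+O(T),\qquad\dot H=T\big(|e|^{2a}+O(T^a)\big).$$

Suppose that $H(t_1)=2$ with $t_1\ge T$. Then $1\le H\le3$ on $[t_1,t_1+1]$, where $|e|\le1/2$ forces $|\dot e|>1$. So $|e|>1/2$ somewhere in this interval and, as $\dot e$ is bounded, $\int|e|^{2a}$ is bounded below. Hence $H(t_1+1)>2$, and $H$ cannot tend to zero. By **P2**, the same gains give a non-convergent solution for every $T>0$. ◁

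## VI. Conclusion

In free motion, any constant delay removes both finite-time and exponential stability from the four controllers of [1]. With enough damping, and with constant diagonal inertia or $r_1<3r_2/2$, the unsaturated state-feedback controller still synchronizes the robots. It does so locally for every delay, and globally for constant inertia or small delay. Its worst-case position error has exact order $t^{-r_2/(r_1-r_2)}$.

We have not determined the exact damping threshold for stability, and our pointwise velocity bound, obtained from (11) and (12), is weaker than the position bound. Stability also remains open for coupled inertia with $r_1\ge3r_2/2$, for the output-feedback controllers, and under time-varying delays or contact forces.
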